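# Necklaces of high peaks of isotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider isotropic Gaussian random fields on $\mathbb R^N$, $N\ge2$, whose covariance is real analytic and decreases to zero with the distance. For every $m$ beyond a constant depending on the field, we find the exact asymptotics, as $u\to\infty$, of the probability that a fixed bounded window contains at least $m$ local maxima above $u$, or at least $m$ components of the excursion set. The exponential rate does not depend on $m$: each further peak costs only a power of $u$. Conditionally on either event, the peaks lie asymptotically on a circle with radius of order $1/u$. The $m$ components become $m$ arcs whose endpoints follow the circular orthogonal ensemble. For the Gaussian covariance and sufficiently small windows, these results hold for every $m\ge5$. For that covariance, the exponential rates for $m=1,2,3,4,5,\dots$ maxima tend to $\frac12,\frac34,\frac{29}{32},1,1,\dots$ as the window shrinks.

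## 1 Introduction

Let $X$ be a smooth isotropic Gaussian random field on $\mathbb R^N$ with mean zero and unit variance. If $X$ exceeds a high threshold $u$ in a bounded window, it almost always does so around a single local maximum. This paper is about the exceptions:

*How likely is a window to contain $m$ peaks above $u$, and how are the peaks arranged when it does?*

The usual first approximation is the Poisson clumping heuristic [4], which treats high peaks as independent. Poisson limit theorems are proved in [18] and, for local maxima, by Beliaev and Hegde [9]. Gayet [14] showed that most components of a high excursion set are balls. Independence would give $m$ peaks a probability of order $e^{-mu^2/2}$, up to powers of $u$.

Work on the deviations from independence has concentrated on pairs. Correlations of critical points at short distances are studied in [6, 8]. The first correction to the one-peak approximation of the tail of the maximum is computed in dimension one in [5], and bounded in general in [19]. Our starting point is the paper of Marriott, Qi and Shen [16]. Under regularity conditions, they showed that the close neighbors of a high critical point are asymptotically local maxima and saddle points of index $N-1$, in equal proportions. They ended with a heuristic description of components containing one or three critical points.

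We show that large clusters behave very differently. Suppose that $N\ge2$ and that the covariance is real analytic and decreases to zero. Then there are constants $\sigma$ and $m_0$ such that, for every $m\ge m_0$,
$$\mathbb P(\text{at least $m$ components of }\{X\ge u\}\text{ lie in }T)\sim C_m|T|\,u^{3N-5-m^2}e^{-u^2/(2\sigma^2)},$$
with $\sigma$ and $C_m$ in closed form. A similar formula holds for local maxima. In every dimension, the components form a small planar necklace whose angular law is the circular orthogonal ensemble. The constant $m_0$ comes from a compactness argument and is not explicit in general.

The mechanism is as follows. At exponential cost $u^2/(2\sigma^2)$, the field forms a peak that is flat to fourth order along a plane. A small perturbation turns the top into a circular crest, and fluctuations along the crest create any number of peaks. The main tasks are to prove that no other configuration is cheaper and to compute the probability of this one exactly.

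For the first task we combine minimal surfaces with the capacity description of high excursions from [1, 2]. The use of monotonicity of the covariance to reduce a global extremal problem to a local one has a precedent in [19]. The link between polynomials with all zeros on the unit circle and the circular orthogonal ensemble is due to [12, 17].

Section 2 gives the settings. Section 3 identifies the flat peak and excludes cheaper ridges. Section 4 states and proves the exact asymptotics and the limit laws. Section 5 treats the Gaussian covariance in small windows, where $m\ge5$ suffices and all the limiting rates can be computed.

## 2 Basic Settings and Notations

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B_r$ for the open ball of radius $r$ about the origin. The index of a critical point is the number of negative eigenvalues of its Hessian. A function is Morse on a set if its critical points there are non-degenerate.

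A *window* is a non-empty bounded open set $T\subset\mathbb R^N$ with $|\partial T|=0$. Let $A_u=\{t\in\mathbb R^N:X(t)\ge u\}$, and define

- $M_u(T)$, the number of local maxima of $X$ in $A_u\cap T$;
- $K_u(T)$, the number of connected components of $A_u$ contained in $T$.

Each such component contains a local maximum, so $K_u(T)\le M_u(T)$.

**Definition 2.1.** A centered isotropic Gaussian random field on $\mathbb R^N$, $N\ge2$, with covariance $R(t)=\rho(|t|^2)$ is **admissible** if $\rho(0)=1$, $R$ is real analytic, $\rho$ is non-increasing, and $\rho(x)\to0$ as $x\to\infty$.

Examples are $\rho(x)=e^{-x/2}$ and $\rho(x)=(1+x)^{-a}$, $a>0$. From now on $X$ is admissible. By analyticity, $\rho$ is positive and strictly decreasing.

The spectral measure $\nu$ satisfies $\int e^{4\delta_*|\xi|}d\nu<\infty$ for some $\delta_*\in(0,1)$, again by analyticity. Let $\mathcal F$ be the space of functions holomorphic on $\{|\operatorname{Im}t|<2\delta_*\}$ and real on $\mathbb R^N$, with locally uniform convergence. Let $(\mathcal H,\|\cdot\|)$ be the reproducing kernel Hilbert space of $X$, and put $\|f\|=\infty$ outside $\mathcal H$.

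For an orthonormal basis $(e_k)$ of $\mathcal H$, the sum $\sum_k|e_k(t)|^2=\int e^{-2\xi\cdot\operatorname{Im}t}d\nu$ is bounded on this tube. Hence $\mathcal H\subset\mathcal F$, and $X$ is a Gaussian element of $\mathcal F$. Every $f\in\mathcal H$ vanishes at infinity on $\mathbb R^N$, being a uniform limit of combinations of translates of $R$.

**Lemma 2.2.** *Every finite family of distinct partial derivatives of $X$ at a point, including the one of order zero, is non-degenerate.*

*Proof.* Since $R>0$, we have $\int R\psi>0$ for every non-zero Schwartz function $\psi\ge0$. Taking $\hat\psi$ supported near zero shows that $\nu$ charges every neighborhood of zero. It has no atom there, because $R\to0$. By isotropy, its support contains infinitely many concentric spheres, so no non-zero polynomial vanishes on it. ∎

In particular, $X$ is almost surely Morse [7, Proposition 6.5]. Put $\lambda_n=(-2)^n\rho^{(n)}(0)$, so that
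$$\int(\xi_1^2+\xi_2^2)^n\,d\nu=2^nn!\,\lambda_n.\tag{1}$$
We use the constants
$$\beta=\frac{\lambda_1}{4\lambda_2},\qquad \sigma^2=1-\frac{\lambda_1^2}{2\lambda_2},\qquad c=\frac{3\lambda_1\lambda_3-2\lambda_2^2}{16\lambda_2\sigma^2},$$
$$\mu=\frac{\lambda_1}{2\sigma^2},\qquad \kappa=\frac{8\beta c}{\sigma^2},\qquad v_n=\frac{4\lambda_n}{2^nn!}.$$
They are all positive. For $\sigma^2$ and $c$, apply Lemma 2.2 to $(X,X_{11}+X_{22})$ and $(X_1,X_{111}+X_{122})$.

We will use four standard results.

**(F1) Large deviations** [10, Sections 3.2 and 4.9]. Closed balls of $\mathcal H$ are compact in $\mathcal F$. The family $X/u$ satisfies the large deviation principle in $\mathcal F$ with speed $u^2$ and rate function $\|f\|^2/2$.

**(F2) Conservation of zeros** [15, Chapter 5]. Suppose a holomorphic map into $\mathbb C^n$ has an isolated zero of multiplicity $k$ in $\mathbb C^n$. On a small ball around that zero, every sufficiently close holomorphic map has exactly $k$ zeros, counted with multiplicity.

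**(F3) Plateau's problem** [11, Chapter III]. For a smooth Jordan curve $\Gamma\subset\mathbb R^N$, there is a continuous map $\Phi$ from the closed unit disc to $\mathbb R^N$ that maps the unit circle homeomorphically onto $\Gamma$ and is harmonic in the interior, with $|\partial_1\Phi|=|\partial_2\Phi|$ and $\partial_1\Phi\cdot\partial_2\Phi=0$. We call the image of any such map a *minimal disc spanning* $\Gamma$.

**(F4) The Kac–Rice formula** [7, Theorem 6.4], see also [3, Chapter 12]. Let $\Lambda_pX$ be linear in finitely many derivatives of $X$ at a point depending on $p$. Suppose it defines a smooth, pointwise non-degenerate Gaussian section of a Euclidean vector bundle over a Riemannian manifold, with rank equal to the dimension. Let $\pi_p$ be its density at zero and $J_p(X)$ its absolute Jacobian. For measurable $W\ge0$,
$$\mathbb E\sum_{p:\Lambda_pX=0}W(p,X)=\int\pi_p\,\mathbb E\big[J_p(X)W(p,X)\mid\Lambda_pX=0\big]\,dp.$$
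The usual statement is in a chart and for continuous weights. It extends to measurable weights because both sides define measures.

## 3 Covariance Structure

### 3.1 Flat tops

Let $\mathrm{Gr}$ be the manifold of two-dimensional subspaces of $\mathbb R^N$, and let $\Delta_V$ be the Laplacian along $V\in\mathrm{Gr}$. For $p=(t,V)\in\mathbb R^N\times\mathrm{Gr}$, define
$$Z_pf=f(t)+\beta\Delta_Vf(t).$$
By (1), $Z_pX$ has variance $\sigma^2$ and is independent of $\Delta_VX(t)$. The **flat top** at $p$ is the function
$$\phi_p=\sigma^{-2}\operatorname{Cov}[X(\cdot),Z_pX]\in\mathcal H.$$
It satisfies $\|\phi_p\|=1/\sigma$ and $Z_pf=\sigma^2\langle f,\phi_p\rangle$. Set
$$\mathcal B=\{f\in\mathcal H:\|f\|\le1/\sigma\}.$$
The Cauchy–Schwarz inequality and its equality case give
$$Z_pf\le\sigma\|f\|,\qquad\text{and}\qquad f\in\mathcal B,\ Z_pf\ge1\ \Longrightarrow\ f=\phi_p.\tag{2}$$

The subscript $0$ stands for $p=(0,\mathbb R^2\times\{0\})$, and $\phi=\phi_0$. In this position we write $t=(z,y)\in\mathbb R^2\times\mathbb R^{N-2}$, identify $\mathbb R^2$ with $\mathbb C$, and let $\Delta$ be the Laplacian in $z$. When $N=2$, everything involving $y$ is omitted. With $x=|z|^2+|y|^2$,
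$$\sigma^2\phi(z,y)=\rho(x)+4\beta\rho'(x)+4\beta|z|^2\rho''(x).\tag{3}$$
Expanding at the origin gives
$$\phi(z,y)=1-c|z|^4-\tfrac\mu2|y|^2+O(|z|^6+|z|^2|y|^2+|y|^4).\tag{4}$$

### 3.2 Absence of ridges

**Lemma 3.1.** *Let $\Sigma$ be a minimal disc spanning a smooth Jordan curve $\Gamma$. If $f\in\mathcal B$ and $f\ge1$ on $\Gamma$, then $f\ge1$ on $\Sigma$.*

*Proof.* For a compact set $E$, let $I(E)$ be the minimum of $\iint R(t-t')\,d\pi(t)\,d\pi(t')$ over probability measures $\pi$ on $E$. As in [1],
$$\min\{\|g\|^2:g\ge1\text{ on }E\}=1/I(E).$$
Indeed, Cauchy–Schwarz gives the lower bound, and the potential of a minimizing measure, divided by $I(E)$, attains it. The minimizer $g_E$ is unique by strict convexity.

For $0<s<1$, a minimizing measure on $s\Gamma$ is not a point mass. Dilating it onto $\Gamma$ strictly lowers its energy, because $\rho$ is strictly decreasing. Thus
$$\|g_{s\Gamma}\|<\|g_\Gamma\|\le\|f\|,\tag{5}$$
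and this also holds for $s=0$.

First suppose $\sigma\|f\|<1$. Consider the compact set
$$\mathcal C=\{(s,g)\in[0,1]\times\mathcal F:\ \|g\|\le\|f\|,\ g\ge1\text{ on }s\Gamma\}.$$
Its fibers over $[0,1]$ are convex, and non-empty by (5), so $\mathcal C$ is connected.

The function $(s,g)\mapsto\min_{s\Sigma}g$ is continuous on $\mathcal C$. Suppose its value at $(s,g)$ exceeds $\sigma\|f\|$. By (2), $\Delta_Vg<0$ on $s\Sigma$ for every $V$. The Laplacian of $g\circ(s\Phi)$ equals $s^2|\partial_1\Phi|^2\Delta_Vg$, where $V$ contains the image of $d\Phi$. Hence $g\circ(s\Phi)$ is superharmonic, and the minimum principle gives $\min_{s\Sigma}g\ge1$.

Our continuous function therefore omits the interval $(\sigma\|f\|,1)$. It is at least $1$ when $s=0$, hence on all of $\mathcal C$, and in particular at $(1,f)$.

Now suppose $\sigma\|f\|=1$. If $f\ne g_\Gamma$, apply the first case to $(1-\theta)f+\theta g_\Gamma$ and let $\theta\downarrow0$. If $f=g_\Gamma$, the first case and (5) give $g_{s\Gamma}\ge1$ on $s\Sigma$. A limit point as $s\uparrow1$ lies in $\mathcal B$ and is at least $1$ on $\Sigma$. By uniqueness, it equals $f$. ∎

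**Lemma 3.2.**

1. *$\phi(t)<1$ for every $t\ne0$.*
2. *Suppose $f\in\mathcal B$ is not a flat top. Every real critical point with $f\ge1$ has index at least $N-1$ and is isolated among the complex critical points of $f$.*

*Proof.* (1) If $\phi(z,0)\ge1$ for some $z\ne0$, the same holds on a circle. By Lemma 3.1 it holds on the flat disc bounded by this circle, which contradicts (4). Thus $R+\beta\Delta R<\sigma^2$ on the punctured plane $y=0$.

Average this inequality over the disc $|z|^2\le x$. The average of $\Delta R$ is $4\rho'(x)$, and the average of $R$ is at least $\rho(x)$. Hence $\rho(x)+4\beta\rho'(x)<\sigma^2$. For fixed $x>0$, the right side of (3) is affine in $|z|^2\in[0,x]$, and we have shown it to be less than $\sigma^2$ at both endpoints.

(2) By (2), $\Delta_Vf<0$ for every $V$ wherever $f\ge1$. This gives the bound on the index.

At a critical point of height $h\ge1$, choose orthonormal coordinates $(x,y)\in\mathbb R\times\mathbb R^{N-1}$ with $\nabla_y^2f$ negative definite. The equation $\nabla_yf=0$ has a local holomorphic solution $y=y(x)$. The nearby complex critical points correspond to the zeros of $g'$, where
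$$g(x)=f(x,y(x)).\tag{6}$$
If $g$ is not constant, the point is isolated. Otherwise, the real set $\{f\ge h\}$ coincides locally with a smooth arc of critical points.

Suppose the second case occurs. The non-isolated real critical points of height $h$ then form a one-dimensional manifold. It is closed, and it is bounded because $f$ vanishes at infinity. It therefore contains a smooth Jordan curve $\Gamma$, which is open and closed in $\{f\ge h\}$.

By Lemma 3.1 applied to $f/h$, a minimal disc spanning $\Gamma$ lies in $\{f\ge h\}$. Being connected, it lies in $\Gamma$. This gives a retraction of the unit disc onto its boundary, which is impossible. ∎

## 4 Asymptotic Behavior as $u\to\infty$

### 4.1 Main result 1

We first describe the limiting shapes. Take $2m$ points on the unit circle from the *circular orthogonal ensemble*, whose density is proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|$. They cut the circle into $2m$ closed arcs. Let $\mathcal N_m$ be the union of every second arc, with a fair coin choosing between the two possibilities.

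Next, take $(b_1,\dots,b_m)\in\mathbb C^m$ uniformly from the set where $|b_m|=1$ and $P(\theta)=\operatorname{Re}\sum_{n=1}^mb_ne^{in\theta}$ has $2m$ critical points in a period. Put
$$\mathcal P_m=\{0\}\cup\{e^{i\theta}:P'(\theta)=0\}.$$
Let $\omega_m$ be the volume in $\mathbb C^{m-1}$ of the section $b_m=1$ of that set. The section contains a neighborhood of zero. It is bounded, since a monic polynomial of given degree with all roots on the unit circle has bounded coefficients. Hence $0<\omega_m<\infty$.

Finally, define
$$\Theta=\frac{\kappa^2\sigma}{\pi^2\sqrt{1-\sigma^2}\,(N-2)!}\left(\frac{\mu^3}{\lambda_2\sqrt{2\pi\lambda_1}}\right)^{N-2},$$
$$C_m=\Theta\,\frac{\Gamma(\frac{m^2}2+1)}{\kappa^{m^2/2+1}}\cdot\frac{2^{m-1}\sqrt\pi\,v_m^{m-1/2}}{v_1\cdots v_{m-1}},\qquad
C_m'=\Theta\sigma^2\,\frac{\Gamma(\binom m2+1)}{\kappa^{\binom m2+1}}\cdot\frac{(m-1)!\,\omega_m\,v_m^{m-1}}{\pi^{m-1}v_1\cdots v_{m-1}}.$$

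In the theorem, $t_\infty$ is uniform on $T$ and $\iota:\mathbb C\to\mathbb R^N$ is a uniformly distributed real-linear isometry. All the limiting objects are independent, and compact sets carry the Hausdorff metric.

**Theorem 4.1.** *Let $X$ be admissible. There is an integer $m_0\ge5$, depending only on $\rho$ and $N$, such that the following holds as $u\to\infty$ for every fixed $m\ge m_0$ and every window $T$.*

*(i) We have*
$$\mathbb P(K_u(T)\ge m)\sim C_m|T|\,u^{3N-5-m^2}e^{-u^2/(2\sigma^2)},$$
$$\mathbb P(M_u(T)\ge m)\sim C_m'|T|\,u^{3N-6-m(m-1)}e^{-u^2/(2\sigma^2)}.$$

*(ii) Conditionally on $K_u(T)\ge m$, we have $K_u(T)=m$ with probability tending to one. There are random points $t_u$ such that*
$$\big(t_u,\ u(A_u\cap\overline T-t_u)\big)\Longrightarrow\big(t_\infty,\ \varrho\,\iota(\mathcal N_m)\big),$$
*where $\kappa\varrho^2$ has the standard Gamma distribution with shape $m^2/2+1$.*

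*(iii) Conditionally on $M_u(T)\ge m$, with probability tending to one, $A_u\cap T$ is connected and its set $\mathrm{Cr}_u$ of critical points consists of $m$ local maxima, $m$ points of index $N-1$ and one point of index $N-2$. There are random points $t_u$ such that*
$$\big(t_u,\ u(\mathrm{Cr}_u-t_u)\big)\Longrightarrow\big(t_\infty,\ \varrho'\iota(\mathcal P_m)\big),$$
*where $\kappa\varrho'^2$ has the standard Gamma distribution with shape $\binom m2+1$.*

### 4.2 Preparatory results for the proof of Theorem 4.1

Let $\|f\|_0$ be the supremum of $|f|$ on the complex ball of radius $\delta_*$ about zero. Fix a small $\delta<\delta_*/4$ such that, on $D=\{|z|\le\delta,\ |y|\le\delta\}$,
$$\nabla_y^2\phi\le-\tfrac\mu2I,\qquad z\cdot\nabla_z\phi(z,0)\le-2c|z|^4.$$
If $\|f-\phi\|_0$ is small, then $f(z,\cdot)$ is strictly concave on $\{|y|\le\delta\}$ and has an interior maximum $y(z)$. Put
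$$G(z)=f(z,y(z)).$$
The critical points of $f$ in $D$ correspond to those of $G$ in the disc $|z|\le\delta$, with indices shifted by $N-2$. The components of $\{f\ge1\}\cap D$ correspond to those of $\{G\ge1\}$.

For $\delta$ small enough, the implicit function theorem extends $G$ holomorphically to a fixed neighborhood of this disc in $\mathbb C^2$. There it converges uniformly to $\phi(\cdot,0)$ as $\|f-\phi\|_0\to0$. At complex arguments, expressions such as $|z|^2$ and $\operatorname{Re}(az^n)$ denote their holomorphic extensions.

We next attach a position and a plane to each function near a flat top. Let $D_p$ be the image of $D$ under a Euclidean motion taking the standard position to $p=(t,V)$. With $z$ along $V$ and $y$ along $V^\perp$, define
$$\Lambda_pf=\big(\nabla_z\Delta_Vf(t),\ \nabla_yf(t),\ \nabla_y\nabla_zf(t)\big)\in V\oplus V^\perp\oplus\operatorname{Hom}(V,V^\perp).$$
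This is a tangent vector field on the $(3N-4)$-dimensional manifold $\mathbb R^N\times\mathrm{Gr}$. We give $\mathrm{Gr}$ the Hilbert–Schmidt metric, for which its volume is $(2\pi)^{N-2}/(N-2)!$.

For a window $T$, put
$$T^+=\{t:\operatorname{dist}(t,T)\le2\},\qquad \mathcal E_T=\{t:\operatorname{dist}(t,T)\le1\}\times\mathrm{Gr},\qquad \mathcal M_T=\{\phi_{(t,V)}:t\in\overline T\}.$$
Let $\|f\|_T$ be the supremum of $|f|$ over $\operatorname{Re}t\in T^+$, $|\operatorname{Im}t|\le\delta_*$. Given $\eta>0$, call $p\in\mathcal E_T$ a **center** of $f$ if $\Lambda_pf=0$ and $\|f-\phi_p\|_T<\eta$.

**Lemma 4.2.** *The vector field $\Lambda\phi_p$ vanishes at $p$, with absolute Jacobian $J=(32c)^2\mu^{3(N-2)}$. For every sufficiently small $\eta$:*

1. *each $f\in\mathcal F$ has at most one center;*
2. *each $f$ in some open neighborhood $\mathcal U_T$ of $\mathcal M_T$ has a center;*
3. *if $p$ is a center of $f$, then $\{f\ge1\}\cap T^+$ lies in the interior of $D_p$.*

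*Proof.* The function $\phi$ is even in $z$ and in $y$. By (4), $\Lambda_0\phi=0$, and the derivative of $\Lambda\phi$ there is block diagonal, with blocks $-32cI_2$, $-\mu I_{N-2}$ and $-\mu I_{2(N-2)}$. The last block comes from evaluating the Hessian $\operatorname{diag}(0,-\mu I)$ on a tilted plane and its normal space. The implicit function theorem gives (2).

By Lemma 3.2(1), $t$ is the unique global maximum of $\phi_{(t,V)}$, and $V$ is the kernel of its Hessian there. So $p\mapsto\phi_p$ is injective on the compact set $\mathcal E_T$. Two centers of one function are therefore arbitrarily close when $\eta$ is small. They coincide because a $C^1$-small perturbation of a vector field has only one zero near a non-degenerate zero. This proves (1).

Assertion (3) follows from Lemma 3.2(1) and compactness. ∎

In the rest of this section, "$f\to\phi$" refers to a sequence with $\|f-\phi\|_0\to0$ and $\Lambda_0f=0$. The symbols $o$ and $O$ refer to this sequence, and assertions hold for all its sufficiently late terms.

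Put $\alpha_0=\Delta f(0)/4$ and $\alpha_n=2\partial_z^nf(0)/n!$ for $n\ge1$, where $\partial_z$ is the Wirtinger derivative. The condition $\Lambda_0f=0$ gives $y(z)=O(|z|^2)$. Hence $G$ and $f(\cdot,0)$ agree to third order, and their cubic term is harmonic. Thus
$$G(z)=G(0)+\alpha_0|z|^2+\operatorname{Re}(\alpha_1z+\alpha_2z^2+\alpha_3z^3)+\phi(z,0)-1+G_4(z),\tag{7}$$
where $G_4$ vanishes to fourth order at zero and tends uniformly to zero on the complex neighborhood. Set
$$s=\max\big(|\alpha_0|^{1/2},|\alpha_1|^{1/3},|\alpha_2|^{1/2},|\alpha_3|\big).$$
Then $z\cdot\nabla G\le s^3|z|+4s^2|z|^2+3s|z|^3-c|z|^4$. Consequently, for a constant $C$,
$$z\cdot\nabla G(z)<0\qquad\text{when }Cs<|z|\le\delta.\tag{8}$$

The next lemma shows that five peaks force a circular crest.

**Lemma 4.3.** *Suppose $f\to\phi$, with $f$ Morse on $D$ and having at least five local maxima there. Then $\alpha_0>0$ and, with $\varepsilon_0^2=\alpha_0/(2c)$,*
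$$\varepsilon_0^{-4}\big(G(\varepsilon_0z)-G(0)\big)\longrightarrow c(2|z|^2-|z|^4)\tag{9}$$
*locally uniformly on $\mathbb C^2$. If also $\max_Df\ge1$, then $Z_0f\ge1$.*

*Proof.* By (8), $s>0$. By (7), every subsequence has a further subsequence along which $s^{-4}(G(sz)-G(0))$ converges locally uniformly to
$$P(z)=-c|z|^4+\alpha_0'|z|^2+\operatorname{Re}(\alpha_1'z+\alpha_2'z^2+\alpha_3'z^3),\qquad\max_n|\alpha_n'|=1.$$
The gradient of $G$ points inward on $|z|=\delta$, so the extrema of $G$ outnumber its saddles by one. Hence $G$ has at least nine critical points, all in $|z|\le Cs$.

Treat $z$ and $w=\bar z$ as independent complex variables. The cubics $P_z$ and $P_w$ have leading terms $-2czw^2$ and $-2cz^2w$, so they share two points at infinity. If they had no common factor, Bézout's theorem would leave at most seven affine zeros, counted with multiplicity. This contradicts (F2).

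Let $\Pi$ be a common irreducible factor. Then $P$ has a constant value $P_0$ on $\{\Pi=0\}$, and $\Pi^2$ divides $P-P_0$. The leading form of $\Pi$ divides $zw$.

If $\Pi$ is linear, the reality of $P$ gives two critical lines $z=z_0$ and $w=\bar z_0$. They intersect, so $P=P_0$ on both, and $(z-z_0)^2(w-\bar z_0)^2$ divides $P-P_0$. Whether $\Pi$ is linear or quadratic, we therefore obtain
$$P-P_0=-c(zw+k_1z+k_2w+k_3)^2.$$
There are no $z^2w$ or $zw^2$ terms in $P$, so $k_1=k_2=0$. Thus $P=-c|z|^4\pm|z|^2$.

With the minus sign, $P$ has a single real critical point, which is non-degenerate, and the same would hold for $G$. So the sign is plus, which proves $\alpha_0>0$ and (9).

Finally, (8) and (9) give $\max_Df=f(0)+O(\alpha_0^2)$. Hence $Z_0f=f(0)+4\beta\alpha_0\ge\max_Df$. ∎

Let $\mathcal S_m(T)$ be the set of Morse functions $f\in\mathcal F$ with at least $m$ local maxima in $T\cap\{f\ge1\}$.

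**Proposition 4.4.** *There is $m_0\ge5$, depending only on $\rho$ and $N$, such that for every window $T$ and every $m\ge m_0$,*
$$\overline{\mathcal S_m(T)}\cap\mathcal B\subset\mathcal M_T.\tag{10}$$

*Proof.* By Lemma 3.2(1), a flat top in $\overline{\mathcal S_m(T)}$ belongs to $\mathcal M_T$.

*Step 1.* Take $\eta$ small. By Lemmas 4.2 and 4.3, every $g\in\mathcal U_T\cap\mathcal S_5(T)$ satisfies $Z_pg\ge1$ at its center $p$. Since $\mathcal E_T$ is compact, every limit $f$ of such functions satisfies $Z_pf\ge1$ for some $p$. By (2),
$$\overline{\mathcal S_5(T)}\cap\mathcal B\cap\mathcal U_T\subset\mathcal M_T.\tag{11}$$

*Step 2.* Let $f\in\mathcal B\setminus\mathcal U_T$. If $f$ is a flat top, then $f<1$ on $\overline T$. Otherwise, by Lemma 3.2(2), it has finitely many critical points in $\overline T\cap\{f\ge1\}$, each of finite multiplicity. In either case, (F2) shows that a neighborhood of $f$ misses $\mathcal S_n(T)$ for some $n$. Since $\mathcal B\setminus\mathcal U_T$ is compact, (10) holds for all $m$ at least some integer $m(T)\ge5$.

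*Step 3.* Choose $L$ with $\rho(L^2)\le\sigma^2/2$. Suppose $f\in\mathcal B$ is at least $1$ at $n$ points with mutual distances at least $L$. Applying Cauchy–Schwarz to the average of these values gives
$$1\le\sigma^{-2}(1/n+\sigma^2/2).$$
Thus $n\le2/\sigma^2$, and $\{f\ge1\}$ is covered by at most $2/\sigma^2$ open balls of radius $L$.

Take $m_0\ge2m(B_L)/\sigma^2$. If $f\in\mathcal B$ is a limit of functions in $\mathcal S_{m_0}(T)$, one of these balls contains at least $m(B_L)$ of their high maxima along a subsequence. By Step 2 and translation invariance, $f$ is a flat top. ∎

We now introduce coordinates adapted to the crest. Fix $m\ge5$. Let $\mathcal J$ be the space of real polynomials $j$ on $\mathbb R^N$ of degree at most $m+1$ with $\Lambda_0j=0$. Write $j$ and $j_0$ for the Taylor polynomials of that degree of $f$ and $\phi$.

**Lemma 4.5.** *On a neighborhood of $j_0$ in $\mathcal J$ there are smooth functions $h,r\in\mathbb R$ and $a_n,q_n\in\mathbb C$, and a smoothly varying real polynomial $U$ of degree at most $m-3$, such that*
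$$G(z)=h+\operatorname{Re}\sum_{n=1}^{m+1}a_nz^n-Q(z)^2U(z)+O(|z|^{m+2}),\tag{12}$$
$$Q(z)=|z|^2-r+\operatorname{Re}\sum_{n=1}^{m-1}q_nz^n.$$
*The remainder is uniform on a complex neighborhood of zero when $\|f-\phi\|_0$ is small. At $j_0$ we have $h=1$, $r=a_n=q_n=0$, $U(0)=c$, and*
$$dh=d\big(j(0)\big),\qquad dr=\frac{d\big(\Delta j(0)\big)}{8c},\qquad da_n=d\alpha_n.\tag{13}$$
*Moreover, as $f\to\phi$,*
$$q_1=O(r),\qquad \Delta f(0)=(8c+o(1))r,\qquad Z_0f=h+(8\beta c+o(1))r.\tag{14}$$

*Proof.* The Taylor polynomial of $G$ of degree $m+1$ is a smooth function of $j$. Since $y(z)=0$ at $j_0$, its derivative there in a direction $\dot j$ is $\dot j(z,0)$.

Write $j_0(z,0)=1-|z|^4U_0(z)$, with $U_0$ radial and $U_0(0)=c$. At the stated base point, the derivative of the polynomial in (12) with respect to its parameters is
$$\dot h+\operatorname{Re}\sum\dot a_nz^n+2|z|^2U_0\Big(\dot r-\operatorname{Re}\sum\dot q_nz^n\Big)-|z|^4\dot U,$$
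truncated at degree $m+1$. Every real polynomial on $\mathbb R^2$ is uniquely $H_0+|z|^2H_1+|z|^4H_2$ with $H_0$ and $H_1$ harmonic. Since $|z|^2$ divides $U_0-c$, the derivative is triangular and invertible. The inverse function theorem gives (12) and (13), and Cauchy's estimates bound the remainder.

Since $\Lambda_0f=0$, the coefficient of $z^2\bar z$ in $Q^2U$ is zero. As a function of the parameters, this coefficient vanishes whenever $r=q_1=0$, and its derivative in $q_1$ at the base point is multiplication by $c$. Hence $q_1=O(r)$. Finally, (12) gives $f(0)=h-r^2U(0)$ and $\Delta f(0)=8rU(0)+O(r^2)$. ∎

Call $f\to\phi$ a **ring sequence** if $r>0$ and, with $\varepsilon=\sqrt r$,
$$S:=\max_{1\le n\le m+1}|a_n|\varepsilon^n=o(\varepsilon^4).$$
Whenever $r>0$, (14) gives $\varepsilon\sim\varepsilon_0$ and $\varepsilon^{-2}Q(\varepsilon z)\to|z|^2-1$. Comparing (9) with (12) shows that every sequence as in Lemma 4.3 is a ring sequence.

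**Lemma 4.6.** *Along a ring sequence there are periodic functions $\ell(\theta)\to1$ such that $\gamma(\theta)=G(\varepsilon\ell(\theta)e^{i\theta})$ has the following properties.*

1. *Uniformly on the strip $|\operatorname{Im}\theta|\le1$, where $\gamma$ is holomorphic,*
$$\gamma(\theta)=h+\operatorname{Re}\sum_{n=1}^{m+1}a_n\varepsilon^ne^{in\theta}+o(S)+O(\varepsilon^{m+2}).\tag{15}$$
2. *$G$ has a non-degenerate local minimum at distance $o(\varepsilon)$ from zero, of height $h+O(\varepsilon^4)$. Its other critical points are the points $\varepsilon\ell(\theta)e^{i\theta}$ with $\gamma'(\theta)=0$. Non-degenerate maxima and minima of $\gamma$ correspond to non-degenerate maxima and saddles of $G$.*
3. *If $\min\gamma\ge1$, then $\{f\ge1\}\cap D$ is connected.*
4. *If $h-1=o(\varepsilon^4)$, then $\varepsilon^{-1}(\{f\ge1\}\cap D)$ and $\{e^{i\theta}:\gamma(\theta)\ge1\}$ have the same number of components. When non-empty, they are at Hausdorff distance $o(1)$.*

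*Proof.* By (12),
$$F(z):=\varepsilon^{-4}(G(\varepsilon z)-h)=-\widetilde Q(z)^2\widetilde U(z)+E(z),$$
where, locally uniformly on $\mathbb C^2$, $\widetilde Q\to|z|^2-1$, $\widetilde U\to c$ and
$$\varepsilon^4E(z)=\operatorname{Re}\sum a_n\varepsilon^nz^n+O(\varepsilon^{m+2}).$$
Thus $E=O(\chi)$, with $\chi=\varepsilon^{-4}(S+\varepsilon^{m+2})\to0$, and $F\to-c(|z|^2-1)^2$.

Use polar coordinates $(\ell,\theta)$, allowing complex values. For each $\theta$ in the strip, $\widetilde Q$ has a unique zero $\ell_0(\theta)$ near $1$, and $\partial_\ell F$ has a unique zero $\ell(\theta)$ near $1$. Both are holomorphic in $\theta$ and tend uniformly to $1$.

At $\ell_0$ we have $\partial_\ell F=O(\chi)$ and $\partial_\ell^2F\to-8c$. Therefore $\ell-\ell_0=O(\chi)$, and
$$F(\ell(\theta),\theta)=E(\ell_0(\theta),\theta)+O(\chi^2)=E(1,\theta)+o(\chi).$$
This proves (1).

The convergence of $F$ gives $s=O(\varepsilon)$. By (8), $G$ decreases radially outside a disc of radius $O(\varepsilon)$. Inside that disc, convergence to $-c(|z|^2-1)^2$ gives (2). Each component of $\{G\ge1\}$ contains a local maximum, and so meets the curve $\varepsilon\ell(\theta)e^{i\theta}$. This gives (3).

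Under the assumption of (4), $\{G\ge1\}$ lies in an annulus $|z|/\varepsilon=1+o(1)$, where $G$ is strictly concave along rays. Each ray meets this set in an interval, which is non-empty exactly when $\gamma(\theta)\ge1$. Concavity in $y$ gives $|y|=O(\varepsilon^2)$ on $\{f\ge1\}\cap D$. This proves (4). ∎

The following bounds will justify dominated convergence. Let $\vartheta$ denote any fixed Euclidean norm of $j-j_0$.

**Lemma 4.7.** *There are $\eta,C>0$ with the following property. Suppose $\|f-\phi\|_0<\eta$, $\Lambda_0f=0$, and $f$ is Morse on $D$ with at least $m$ local maxima in $D\cap\{f\ge1\}$. Then $r>0$ and*
$$|a_n|\le C\vartheta\varepsilon^{m-n}\quad(1\le n\le m),\qquad h-1\ge-C\vartheta\varepsilon^m,$$
$$Z_0f-1\ge|h-1|+2\beta cr.$$
*If $\{f\ge1\}\cap D$ is disconnected, then also $|h-1|\le C\vartheta\varepsilon^m$.*

*Proof.* It suffices to prove the bounds along every sequence $f\to\phi$ satisfying the hypotheses. Such a sequence is a ring sequence. By smoothness, $a_m$, $a_{m+1}$ and $\varepsilon^2$ are $O(\vartheta)$.

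Suppose $S/(\vartheta\varepsilon^m)\to\infty$ along a subsequence. By (15), along a further subsequence $(\gamma-h)/S$ converges on the strip to a non-constant trigonometric polynomial of degree at most $m-1$. By Hurwitz's theorem, $\gamma'$ eventually has at most $2m-2$ real zeros in a period. But $\gamma$ has at least $m$ local maxima, a contradiction.

Thus $S=O(\vartheta\varepsilon^m)$ and $\gamma=h+O(\vartheta\varepsilon^m)$. The bounds on $h$ follow from $\max\gamma\ge1$ and Lemma 4.6(3). In particular $h-1\ge-\beta cr$, and (14) gives
$$Z_0f-1\ge h-1+4\beta cr\ge|h-1|+2\beta cr.\qquad∎$$

For $b=(b_0,\dots,b_m)\in\mathbb R\times\mathbb C^m$, put $P_b(\theta)=b_0+\operatorname{Re}\sum_{n=1}^mb_ne^{in\theta}$. Let $\Omega_m$ be the set of $b$ for which $P_b$ has exactly $2m$ distinct zeros in a period. The next computation is essentially that of [12, 17]. We include it to fix the constant.

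**Lemma 4.8.** *The measure $e^{-|b_m|^2/v}\,db$ on $\Omega_m$ has total mass $2^{m-1}(\pi v)^{m+1/2}$. After normalization, it gives $\{e^{i\theta}:P_b(\theta)\ge0\}$ the law of $\mathcal N_m$.*

*Proof.* Write uniquely
$$P_b(\theta)=a\prod_{k=1}^{2m}2\sin\frac{\theta-\theta_k}2,\qquad a\in\mathbb R\setminus\{0\},\quad0\le\theta_1<\dots<\theta_{2m}<2\pi.$$
Then $|b_m|=2|a|$. Choose another point $\theta_0$ and put $d_{jk}=|e^{i\theta_j}-e^{i\theta_k}|$.

Consider evaluation at the points $\theta_0,\dots,\theta_{2m}$, held fixed. By Vandermonde's formula, its absolute Jacobian in $b$ is $2^{-m}\prod_{0\le j<k}d_{jk}$. Its Jacobian in $(a,\theta_1,\dots,\theta_{2m})$ is triangular, with absolute determinant $|P_b(\theta_0)/a|\prod_{k\ge1}|P_b'(\theta_k)|$. Dividing gives
$$db=2^m|a|^{2m}\prod_{1\le j<k\le2m}d_{jk}\;da\,d\theta.$$
This identifies the law, the sign of $a$ being the fair coin. The mass follows from the Gaussian integral in $a$ and Dyson's integral [13, Chapter 4],
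$$\int_{[0,2\pi)^{2m}}\prod_{1\le j<k\le 2m}d_{jk}\,d\theta=16^m\pi^m\,m!.\qquad∎$$

### 4.3 Proof of Theorem 4.1

The proof uses only that $m\ge5$ and that (10) holds.

*Step 1: reduction to centers.* Fix $\eta$ small enough for Lemmas 4.2, 4.5 and 4.7. By (10), the closed set $\overline{\mathcal S_m(T)}\setminus\mathcal U_T$ misses $\mathcal B$. By (F1), for some $\epsilon>0$,
$$\mathbb P\big(M_u(T)\ge m,\ X/u\text{ has no center}\big)=O\big(e^{-(1+\epsilon)u^2/(2\sigma^2)}\big).\tag{16}$$
This is negligible for all the assertions. Let $t_u$ be the position of the center when one exists, and zero otherwise.

Write $f=X/u$. Let $H$ be either $\{K_u(T)\ge m\}$ or $\{M_u(T)\ge m\}$, and let $\Psi$ be a bounded measurable functional of the field and its center. Centers are unique, so (F4) gives
$$\mathbb E[\Psi;\,H,\ f\text{ has a center}]=u^{3N-4}\pi_0\int_{\mathcal E_T}\mathbb E\big[J_p(f)\,\Psi\,\mathbf 1_{H_p}\mid\Lambda_pf=0\big]\,dp.\tag{17}$$
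Here $H_p$ is the event that $H$ holds, $\|f-\phi_p\|_T<\eta$, and $f$ is Morse on $D_p$. On $H_p$, the Jacobian $J_p(f)$ is bounded by Cauchy's estimates.

The coordinates of $\Lambda_0X$ are independent by reflection symmetry. By (1),
$$\pi_0=(48\pi\lambda_3)^{-1}(2\pi\lambda_1)^{-(N-2)/2}(2\pi\lambda_2)^{-(N-2)}.$$
For each $p=(t,V)$, we now use Euclidean coordinates that put $p$ in the standard position.

*Step 2: the conditional law.* Condition on $\Lambda_0X=0$. The variables
$$Z_0X,\quad\Delta X(0),\quad\alpha_1(X),\ \dots,\ \alpha_m(X)$$
are independent, and the $\alpha_n(X)$ are circular complex Gaussians. This follows from the choice of $\beta$ and from rotation invariance in $z$, under which $\alpha_n$ has frequency $n$. Only $\alpha_1$ is affected by the conditioning. By (1), the variances are $\sigma^2,8\lambda_2,v_1',v_2,\dots,v_m$, where
$$v_1'=2\Big(\lambda_1-\frac{2\lambda_2^2}{3\lambda_3}\Big)=\frac{32\lambda_2\sigma^2c}{3\lambda_3}.$$

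By Lemma 2.2, we can complete these functionals to linear coordinates $(Z,\Delta,\alpha_1,\dots,\alpha_m,w)$ on $\mathcal J$, with $w(X)$ an independent standard Gaussian vector. Gaussian regression gives
$$f=\mathcal L(j)+Y/u,$$
where $\mathcal L:\mathcal J\to\mathcal F$ is linear, and $Y$ is independent of $j$, has zero Taylor polynomial of degree $m+1$, and has a law not depending on $u$. By the definition of $\phi$, the point $j_0$ has coordinates $(1,0,\dots,0)$ and $\mathcal L(j_0)=\phi$.

Choose the norm
$$\vartheta^2=\frac{(Z-1)^2}{2\sigma^2}+\frac{\Delta^2}{16\lambda_2}+\frac{|\alpha_1|^2}{v_1'}+\sum_{n=2}^m\frac{|\alpha_n|^2}{v_n}+\frac{|w|^2}2.$$
With $k=\dim w$, the density of $j$ is
$$\frac{u^{2m+2+k}\,e^{-u^2/(2\sigma^2)}}{2\pi\sigma\sqrt{8\lambda_2}\;\pi^mv_1'v_2\cdots v_m\,(2\pi)^{k/2}}\;\exp\Big(-\frac{u^2(Z-1)}{\sigma^2}-u^2\vartheta^2\Big).\tag{18}$$
By (13), $(h,r,a_1,\dots,a_m,w)$ is a coordinate system near $j_0$. We take $\eta$ small enough that it covers $H_p$. The Jacobian of the change to these coordinates is bounded and equals $8c$ at $j_0$.

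*Step 3: components.* Let $H=\{K_u(T)\ge m\}$. Since $r>0$ on $H_p$, we may substitute
$$\varepsilon=\sqrt r=\frac\varrho u,\qquad a_n=\frac{b_n\varepsilon^{m-n}}u\ \ (1\le n\le m),\qquad w=\frac{w'}u,\qquad h=1+\frac{b_0\varepsilon^m}u.\tag{19}$$
This gives
$$u^{2m+2+k}\,dh\,dr\,da\,dw=u^{-1-m^2}\varrho^{m^2}\,d(\varrho^2)\,db\,dw'.$$
By Lemmas 4.2(3) and 4.7, on $H_p$ we have $|b|+|w'|\le Cu\vartheta$ and $u^2(Z-1)\ge2\beta c\varrho^2$. After removing the factor $u^{3N-5-m^2}e^{-u^2/(2\sigma^2)}$, the integrand in (17) is therefore bounded by
$$C\varrho^{m^2}\exp\big(-(\varrho^2+|b|^2+|w'|^2)/C\big),$$
uniformly in $u$, $p$ and $Y$. This bound is integrable.

Now fix $(p,\varrho,b,w',Y)$ and let $u\to\infty$. Then $f\to\phi$ in $\mathcal F$, so the condition involving $\eta$ eventually holds and $J_p(f)\to J$. By (13) and (14),
$$\frac{u^2(Z-1)}{\sigma^2}\to\kappa\varrho^2,\qquad u^2\vartheta^2\to\frac{|b_m|^2}{v_m}+\frac{|w'|^2}2.$$
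The functions form a ring sequence, and $a_{m+1}=O(1/u)$. By (15),
$$u\varepsilon^{-m}(\gamma-1)\longrightarrow P_b$$
uniformly on the strip.

For almost every $b$, the zeros of $P_b$ and of $P_b'$ are simple. Lemma 4.6 then shows that $f$ is eventually Morse on $D$. It also shows that, for $t\in T$, the indicator of $H_p$ eventually equals $\mathbf 1_{\Omega_m}(b)$. When $b\in\Omega_m$, there are eventually exactly $m$ components, and the excursion set in $D$, multiplied by $u$, converges to $\varrho\{e^{i\theta}:P_b(\theta)\ge0\}$. For $t\notin\overline T$ the indicator is eventually zero, and $\partial T$ has measure zero.

Apply dominated convergence and integrate out $w'$ and $Y$. The limiting measure on $T\times\mathrm{Gr}\times(0,\infty)\times\Omega_m$ is
$$\frac{\Theta}{\pi^mv_1\cdots v_m}\;\varrho^{m^2}e^{-\kappa\varrho^2}e^{-|b_m|^2/v_m}\;dt\,dV\,d(\varrho^2)\,db,\tag{20}$$
where $dV$ is the uniform probability measure. The constant is identified by
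$$\frac{(2\pi)^{N-2}}{(N-2)!}\,\pi_0J\,\frac{v_1}{v_1'}=\frac{2\kappa}{\pi(N-2)!}\left(\frac{\mu^3}{\lambda_2\sqrt{2\pi\lambda_1}}\right)^{N-2},\qquad
\frac{8c}{2\pi\sigma\sqrt{8\lambda_2}}=\frac{\kappa\sigma}{2\pi\sqrt{1-\sigma^2}},$$
whose product is $\Theta$.

By Lemma 4.8, the measure (20) has total mass $C_m|T|$. Taking $\Psi=1$ proves the first formula in (i). Taking $\Psi=\mathbf 1_{\{K_u(T)=m\}}$, and then a bounded continuous function of $(t_u,u(A_u\cap\overline T-t_u))$, proves (ii).

*Step 4: local maxima.* Let $H=\{M_u(T)\ge m\}$. Keep (19), except that now $h=1+\tau/u^2$ and $b=(b_1,\dots,b_m)$. The volume element becomes
$$u^{-2-m(m-1)}\varrho^{m(m-1)}\,d\tau\,d(\varrho^2)\,db\,dw'.$$
Lemma 4.7 gives $u^2(Z-1)\ge|\tau|+2\beta c\varrho^2$ and $|b|+|w'|\le Cu\vartheta$, so dominated convergence applies again. For fixed values of the new variables,
$$\frac{u^2(Z-1)}{\sigma^2}\to\frac\tau{\sigma^2}+\kappa\varrho^2,\qquad u\varepsilon^{-m}(\gamma-h)\to P(\theta):=\operatorname{Re}\sum_{n=1}^mb_ne^{in\theta}.$$

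All critical values in $D$ equal $1+\tau/u^2+O(u^{-4})$. Outside a null set, $H_p$ therefore holds eventually if and only if $t\in T$, $\tau>0$ and $P$ has $2m$ critical points. In that case, parts (2) and (3) of Lemma 4.6 give the connectedness, the indices and the limiting positions stated in (iii).

Integration over $\tau$ contributes $\sigma^2$. By scaling and rotation, the set of relevant $(b_1,\dots,b_{m-1})$ for a given $b_m$ has volume $\omega_m|b_m|^{2m-2}$. Hence the integral over $b$ equals $\pi(m-1)!\,\omega_mv_m^m$. This gives $C_m'$. Inserting test functions as in Step 3 proves (iii). ∎

## 5 Asymptotic Behavior in Small Windows

The constant $m_0$ in Theorem 4.1 reflects a competition between the necklace and peaks arranged along an open arc. For the Gaussian covariance, this competition can be decided when the peaks are close together, which is the regime studied in [16].

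### 5.1 Main result 2

Let $R(t)=e^{-|t|^2/2}$. Then $\lambda_n=1$ for every $n$, $\sigma^2=\kappa=\frac12$, and $\mathcal B=\{\|f\|^2\le2\}$.

**Theorem 5.1.** *Let $N\ge2$ and $R(t)=e^{-|t|^2/2}$.*

*(i) There is $r_0=r_0(N)>0$ such that the conclusions of Theorem 4.1 hold for every $m\ge5$ and every window of diameter less than $r_0$.*

*(ii) For every $m\ge1$, the lower and upper limits as $u\to\infty$ of $-u^{-2}\log\mathbb P(M_u(B_r)\ge m)$ both tend to $I_m$ as $r\downarrow0$, where*
$$I_1=\frac12,\qquad I_2=\frac34,\qquad I_3=\frac{29}{32},\qquad I_m=1\quad(m\ge4).$$

### 5.2 Preparatory results for the proof of Theorem 5.1

We use coordinates $(x,y)\in\mathbb R\times\mathbb R^{N-1}$ and the reduced function $g$ from (6).

**Lemma 5.2.** *Let $f\in\mathcal H$ have a critical point at zero with $f(0)\ge1$. Suppose the kernel of its Hessian there is the $x$-axis, $\nabla_y^2f(0)$ is negative definite, and $g(x)=g(0)+O(x^{2m})$. Then*
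$$\|f\|^2\ge\tfrac32\ \text{ if }m=2,\qquad\|f\|^2\ge\tfrac{29}{16}\ \text{ if }m=3,\qquad\|f\|^2>2\ \text{ if }m=4.$$

*Proof.* See Appendix A. ∎

**Lemma 5.3.** *Let $m\ge2$, $r_k\to0$, and $f_k\in\overline{\mathcal S_m(B_{r_k})}$. Suppose $f_k$ converges to some $f\in\mathcal B$ that is not a flat top. Then, after a rotation, $f$ satisfies the hypotheses of Lemma 5.2.*

*Proof.* By a diagonal argument we may assume $f_k\in\mathcal S_m(B_{r_k})$. Then zero is a degenerate critical point of $f$ with $f(0)\ge1$. By Lemma 3.2(2), its index is $N-1$.

The reduced functions $g_k$ converge to $g$ on a complex neighborhood of zero. Each has $m$ local maxima tending to zero, so $g_k'$ has at least $2m-1$ zeros tending to zero. Hurwitz's theorem gives $g'(x)=O(x^{2m-1})$. ∎

### 5.3 Proof of Theorem 5.1

(i) By stationarity and Section 4.3, it suffices to show that $\overline{\mathcal S_5(B_r)}\cap\mathcal B$ consists of flat tops for small $r$.

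Otherwise, choose $f_k\in\overline{\mathcal S_5(B_{1/k})}\cap\mathcal B$ that are not flat tops. By (11), they lie outside $\mathcal U_{B_1}$. A limit point $f\in\mathcal B$ also lies outside this open set. Since $f(0)\ge1$, it is not a flat top. Lemmas 5.3 and 5.2 with $m=4$ give $\|f\|^2>2$, a contradiction.

(ii) We first bound the probability from above. It suffices to treat $m\le4$. Suppose that, for some $\epsilon>0$, there are $f_k\in\overline{\mathcal S_m(B_{1/k})}$ with $\|f_k\|^2\le2I_m-\epsilon$. A limit point has the same norm bound and is not a flat top. For $m\ge2$ this contradicts Lemmas 5.2 and 5.3. For $m=1$ it contradicts $\|f\|\ge f(0)\ge1$. The upper bound now follows from (F1).

For $m\ge4$, the lower bound follows from (i), applied to $\max(m,5)$ peaks. For $m=1,2,3$, take $f=RF$, where respectively
$$F=1,\qquad F=1+\frac{x^2}2,\qquad F=1+\frac{x^2}2+\frac{x^4}{16}+\frac{\sqrt6}8x^2y_1+\frac{y_1^2}8.$$
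By (21) below, $\|f\|^2=2I_m$. The reduced function is $1-k_mx^{2m}+O(x^{2m+2})$, with $k_1=\frac12$, $k_2=\frac18$ and $k_3=\frac1{16}$. In the third case, $y_1(x)=x^2/\sqrt6+O(x^4)$.

Define a polynomial $p$ of degree less than $2m$ by
$$p(x)-k_mx^{2m}=1-k_m\prod_{i=1}^m(x-i)^2,$$
and put $f_\epsilon=f+\epsilon^{2m}p(x/\epsilon)R$. Then $f_\epsilon\to f$ in $\mathcal H$. Its reduced function satisfies
$$\epsilon^{-2m}\big(g_\epsilon(\epsilon x)-1\big)\longrightarrow1-k_m\prod_{i=1}^m(x-i)^2$$
locally uniformly on $\mathbb C$. For small $\epsilon$, the function $f_\epsilon$ thus has $m$ non-degenerate local maxima in $B_r$ with values greater than $1$. This is an open condition in $\mathcal F$, and (F1) gives the lower bound. ∎

### 5.4 A Corollary of the Main Results

**Corollary 5.4.** *Under the assumptions of Theorem 4.1 or of Theorem 5.1(i), as $u\to\infty$,*
$$\mathbb P\big(K_u(T)\ge m+1\mid K_u(T)\ge m\big)\sim\frac{C_{m+1}}{C_m}\,u^{-2m-1},$$
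$$\mathbb P\big(M_u(T)\ge m+1\mid M_u(T)\ge m\big)\sim\frac{C'_{m+1}}{C'_m}\,u^{-2m}.$$

For a Poisson count with the same mean, these conditional probabilities would be $e^{-(1+o(1))u^2/2}$.

The restriction $N\ge2$ is essential. For a covariance with the same properties on the line, every non-zero element of $\mathcal H$ has isolated critical points. Step 2 of Proposition 4.4 then applies to balls of $\mathcal H$ of any radius, and the exponential rate tends to infinity with $m$.

We do not know whether $m_0=5$ works in every window for the Gaussian covariance.

## Appendix A. Proof of Lemma 5.2

Dividing by $f(0)$, we may assume $f(0)=1$. Put $E=e^{|t|^2/2}$ and $F=Ef=\sum_\alpha c_\alpha t^\alpha$. The expansion of the kernel $e^{t\cdot t'}$ gives
$$\|f\|^2=\sum_\alpha\alpha!\,c_\alpha^2=:\|F\|_*^2.\tag{21}$$
Give $x$ weight one and each $y_i$ weight two. The components $F_k$ of weight $k$ are orthogonal for this norm.

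Write $y(x)=\zeta x^2+\tau x^3+O(x^4)$, and rotate the $y$-coordinates so that $\zeta=(\sqrt s,0,\dots,0)$ with $s\ge0$. Taylor's formula in $y$ gives
$$F-E=-(y-y(x))^TW(x,y)(y-y(x))+O(x^{2m}),$$
where $W$ is analytic and symmetric, and $M=W(0)$ is positive definite. Hence $F_0=1$ and $F_2=x^2/2$. These contribute $3/2$ to (21), which proves the case $m=2$.

**Weight four.** For $m\ge3$,
$$F_4=\frac{x^4}8+\frac{|y|^2}2-(y-\zeta x^2)^TM(y-\zeta x^2).$$
Set
$$A=1+4s+12s^2,\qquad d=\frac{1+12s}{8A},\qquad M^*=\operatorname{diag}\Big(\frac{1+3s}{2A},\frac12,\dots,\frac12\Big).$$
Completing the square in $M_{11}$ gives
$$\|F_4\|_*^2=24\big(\tfrac18-sM_{11}\big)^2+8s\sum_iM_{1i}^2+2\big|\tfrac12I-M\big|_{HS}^2=\tfrac12-d+\Pi,\tag{22}$$
where
$$\Pi=2A(M_{11}-M_{11}^*)^2+(8s+4)\sum_{i\ge2}M_{1i}^2+2\sum_{i,k\ge2}(M_{ik}-M_{ik}^*)^2.$$
The inequality $d\le3/16$ is equivalent to $(6s-1)^2\ge0$. Thus $\|f\|^2\ge2-\frac3{16}$, which proves the case $m=3$.

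Now let $m=4$. By (22), it remains to show
$$\Pi+\|F_5\|_*^2+\|F_6\|_*^2>d.\tag{23}$$
Let $\mathsf D=\operatorname{diag}(1,1+6s,\dots,1+6s)$, and let $\lambda>0$ be the least eigenvalue of $\mathsf D^{-1/2}M\mathsf D^{-1/2}$. Since $A\le(1+2s)(1+6s)$, the least eigenvalue of $\mathsf D^{-1/2}M^*\mathsf D^{-1/2}$ is at least $1/(2(1+6s))$, and
$$\Pi\ge2A\big|\mathsf D^{-1/2}(M-M^*)\mathsf D^{-1/2}\big|_{HS}^2\ge\frac{A}{2(1+6s)^2}\big(1-2(1+6s)\lambda\big)_+^2.\tag{24}$$

**Weights five and six.** Put $q=\tau^TM\tau$. The expansion of $F-E$ gives
$$F_5(1,\zeta)=0,\qquad\nabla_yF_5(1,\zeta)=2M\tau,\qquad F_6(1,\zeta)=\frac{1+12s}{48}-q.$$

Let $c_0,c_1,c_2$ be the coefficients of $x^5,x^3y_1,xy_1^2$. The polynomial $c_0+c_1y_1+c_2y_1^2$ vanishes at $\sqrt s$, with derivative $2(M\tau)_1$ there. Its discriminant is the square of this derivative, so
$$24(M\tau)_1^2=6(c_1^2-4c_0c_2)\le120c_0^2+6c_1^2+2c_2^2.$$
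For $i\ge2$, let $c',c''$ be the coefficients of $x^3y_i$ and $xy_1y_i$. By Cauchy–Schwarz,
$$24(M\tau)_i^2=6(c'+\sqrt s\,c'')^2\le(1+6s)(6c'^2+c''^2).$$
If $0\le\theta\le\lambda$, then $\mathsf D^{-1}\ge\theta M^{-1}$. Summing the preceding inequalities gives
$$\|F_5\|_*^2\ge24\,\tau^TM\mathsf D^{-1}M\tau\ge24\theta q.$$

On polynomials of weight six, evaluation at $(1,\zeta)$ has squared norm
$$\sum_{k=0}^3\frac{s^k}{k!\,(6-2k)!}=\frac B{720},\qquad B=1+30s+180s^2+120s^3.$$
Hence
$$\|F_6\|_*^2\ge\frac{720}B\Big(\frac{1+12s}{48}-q\Big)^2\ge24\theta\Big(\frac{1+12s}{48}-q\Big)-\frac{\theta^2B}5.$$
Adding the two bounds eliminates $q$:
$$\|F_5\|_*^2+\|F_6\|_*^2\ge\frac{\theta(1+12s)}2-\frac{\theta^2B}5,\qquad0\le\theta\le\lambda.\tag{25}$$

**Conclusion.** For $s\ge0$,
$$15A-14(1+6s)=1-24s+180s^2>0,$$
$$9(1+12s)A-4B=5+s(24-180s+816s^2)>0,$$
$$24A^2-7(1+12s)(1+6s)^2=\tfrac32(48s^2-5s-3)^2+\tfrac72(27s^2-6s+1)>0.$$
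In each line, the last quadratic has negative discriminant.

Take $\omega=\min(2A\lambda,14/15)$ and $\theta=\omega/(2A)$. By the first and third inequalities, (24) is at least $\frac76d\,(1-\frac{15}{14}\omega)^2$. By the second, (25) is at least $d\,(2\omega-\frac9{10}\omega^2)$. Their sum is
$$d\Big(\frac76-\frac\omega2+\frac{123}{280}\omega^2\Big)\ge d\Big(\frac76-\frac{35}{246}\Big)>d.$$
This proves (23). ∎
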